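# Sparse Stochastic Zeroth-Order Optimization: A Short Convergence Proof by Counting Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic zeroth-order (SZO) methods learn from function values alone, at a cost that grows with the number of perturbed parameters. Sokolov, Hitschler, Ohta and Riezler (2018) stated a convergence bound for Lipschitz-continuous, nonconvex objectives that depends only on the expected number of active features. We give a short, self-contained proof that works one coordinate at a time and needs no lemma on moments of Gaussian norms. It yields their bound, with the smoothness constant they assign, for every distribution of active features, and it avoids an invalid averaging step in the original proof. If the smoothness constant is instead read as the smallest possible one, we show that the statement is false, and we prove a corrected form.

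## 1 Introduction

Gradient-free optimization by Gaussian smoothing [7] estimates a descent direction from the change in loss under a random perturbation of the weights. The noise of this estimate grows with the dimension of the perturbation. In linear structured prediction, an input $x$ often activates only a small number $\bar n(x)$ of the $n$ features. Sokolov et al. [9] therefore perturb only the active weights. Their main theorem bounds the gradients of the smoothed objective in terms of $L_1(\bar n+4)^2$, where $\bar n$ bounds the mean of $\bar n(x)$ and $L_1$ is the Lipschitz constant of the smoothed gradient. They apply it with $L_1=\sqrt{\bar n}\,L_0/\mu$, for an $L_0$-Lipschitz loss and smoothing parameter $\mu$.

Their proof controls the Euclidean length of an update. It first bounds all moments of a Gaussian norm by means of a tilted Gaussian integral, a scalar inequality, and an optimization over the tilt. It then replaces $\mathbb E_x[(\bar n(x)+4)^2]$ by $(\bar n+4)^2$. This step goes against Jensen's inequality, so the argument establishes a dependence on the second moment of $\bar n(x)$ rather than on its mean.

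In this paper we avoid the length of the update altogether. Our proof rests on two estimates:

- The smoothed objective has a quadratic upper bound in which coordinate $i$ has weight $p_iL_0/\mu$, where $p_i$ is the probability that feature $i$ is active.
- Each coordinate of the gradient estimate has second moment at most $L_0^2(\bar n+2)$.

Since $\sum_i p_i\le\bar n$, multiplying the two gives the factor $(L_0/\mu)\,\bar n(\bar n+2)$. This is smaller than the factor of [9] at their value of $L_1$.

The wording of the theorem in [9] also admits the *least* Lipschitz constant as $L_1$. We prove that reading whenever the averaging step of [9] is valid. It cannot be proved in general, as a counterexample shows.

## 2 Related Work

The Gaussian gradient identity and the nonsmooth, nonconvex analysis with dense perturbations are due to Nesterov and Spokoiny [7]. We keep their telescoping of expected function values, which also appears in [4]. The sparse algorithm and the theorem studied here are from [9]. The follow-up [8] treats smooth objectives and writes sparse perturbations as masked Gaussian vectors, as we do. It retains the general moment lemma. We know of no earlier proof that uses only the mean of $\bar n(x)$.

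Our two estimates have close precedents. The dimension-free smoothness constant $L_0/\mu$ for Gaussian smoothing appears in Duchi, Bartlett and Wainwright [2], and our first estimate is a featurewise form of it. Feature probabilities govern the first-order rates in [3]. Separable quadratic bounds for sums of functions of few variables are central to parallel coordinate descent [6]. Yue et al. [10, Lemma 2] measure the noise of a Gaussian directional derivative in a norm adapted to the curvature, so that a trace replaces the dimension; see also [1]. We apply this idea to a nonsmooth loss, for which sparsity supplies the trace bound. Other work, such as [5], reduces the dependence on dimension by changing the estimator.

## 3 Coordinatewise Analysis of Sparse Zeroth-Order Optimization

### 3.1 Problem Statement

The objective is
$$
f(w):=\mathbb E_x[F(w,x)],\qquad w\in\mathbb R^n,
$$
where the expectation is finite and each $F(\cdot,x)$ is $L_0$-Lipschitz in the Euclidean norm. As in [9], the loss $F(w,x)$ depends on $w$ through the scores $w^\top\phi(x,y)$ of a linear model.

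Feature $i$ is *active* for $x$ if $\phi_i(x,y)\neq0$ for some output $y\in\mathcal Y(x)$. Let $\bar n(x)$ count the active features, let $P_x$ be the projection that sets the inactive coordinates to zero, and let $p_i$ be the probability that feature $i$ is active. For any bound $\bar n$ on the expected number of active features,
$$
\sum_{i=1}^n p_i=\mathbb E_x[\bar n(x)]\le\bar n. \tag{1}
$$
Inactive weights affect no score, so
$$
|F(w+d,x)-F(w,x)|\le L_0\|P_xd\|\qquad\text{for all }w,d,x. \tag{2}
$$
This is the only property of the linear model that we use.

The sparse perturbation is $\bar u:=P_xu$, where $u\sim\mathcal N(0,I_n)$ is independent of $x$. For $\mu>0$, the smoothed objective and the gradient estimate are
$$
f_\mu(w):=\mathbb E_{x,u}[F(w+\mu\bar u,x)],\qquad
s_\mu(w):=\frac{F(w+\mu\bar u,x)-F(w,x)}{\mu}\,\bar u .
$$
The same input determines the loss and the perturbation, as in the proof of Lemma 1 in [9]. By (2), we have $F(w+\mu\bar u,x)=F(w+\mu u,x)$. Thus $f_\mu$ is the ordinary Gaussian smoothing of $f$:
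$$
f_\mu(w)=\mathbb E_u[f(w+\mu u)]=(2\pi\mu^2)^{-n/2}\int f(z)\,e^{-\|z-w\|^2/(2\mu^2)}\,dz. \tag{3}
$$

### 3.2 Convergence Analysis

We begin with the standard gradient identity [7, 9].

**Lemma 1.** $\ \nabla f_\mu(w)=\frac1\mu\,\mathbb E[F(w+\mu\bar u,x)\,\bar u]=\mathbb E[s_\mu(w)]$.

*Proof.* Since $f$ grows at most linearly, we may differentiate (3) under the integral. This produces the factor $(z-w)/\mu^2=u/\mu$, so $\nabla f_\mu(w)=\frac1\mu\mathbb E[F(w+\mu\bar u,x)\,u]$. Given $x$, the vector $u-\bar u$ is centered and independent of $\bar u$, which gives the first equality. The second follows from $\mathbb E[\bar u\mid x]=0$. ∎

The algorithm of [9] is therefore stochastic gradient descent on $f_\mu$.

> **Algorithm 1 (SZO-SP [9]).** Fix $\mu>0$ and learning rates $h_k>0$, and start from $w_0=0$. For $k=0,1,\dots$:
>
> 1. Draw an independent copy $(x_k,u_k)$ of $(x,u)$ and use it to evaluate $s_\mu(w_k)$.
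> 2. Set $w_{k+1}=w_k-h_ks_\mu(w_k)$.

**Theorem 1.** *Suppose that $f\ge f^*$ and $\bar n\ge\mathbb E_x[\bar n(x)]$, and put $S_N:=\sum_{k=0}^Nh_k$. For every $N\ge 0$, the iterates of Algorithm 1 satisfy*
$$
\frac1{S_N}\sum_{k=0}^Nh_k\,\mathbb E\|\nabla f_\mu(w_k)\|^2
\le\frac1{S_N}\Big(f_\mu(w_0)-f^*+\frac12\,C L_0^2\sum_{k=0}^Nh_k^2\Big) \tag{4}
$$
*with each of the following constants:*

*(a) $C=\dfrac{L_0}{\mu}\,\bar n(\bar n+2)$;*

*(b) $C=L_1\,\mathbb E_x[\bar n(x)(\bar n(x)+2)]$, for any Lipschitz constant $L_1$ of $\nabla f_\mu$.*

*Proof.* For fixed $w$ and $d$, consider the Taylor remainder
$$
R(w,d):=f_\mu(w+d)-f_\mu(w)-\langle\nabla f_\mu(w),d\rangle
=\int_0^1\langle\nabla f_\mu(w+td)-\nabla f_\mu(w),d\rangle\,dt .
$$
By Lemma 1,
$$
\begin{aligned}
R(w,d)&=\frac1\mu\int_0^1\mathbb E\Big[\big(F(w+td+\mu\bar u,x)-F(w+\mu\bar u,x)\big)\langle\bar u,d\rangle\Big]dt\\
&\le\frac{L_0}{2\mu}\,\mathbb E\big[\|P_xd\|\,|\langle\bar u,d\rangle|\big]
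\le\frac{L_0}{2\mu}\,\mathbb E\|P_xd\|^2
=\frac{L_0}{2\mu}\sum_{i=1}^np_id_i^2 .
\end{aligned} \tag{5}
$$
The first inequality is (2). The second holds because, given $x$, the variable $\langle\bar u,d\rangle$ has second moment $\|P_xd\|^2$.

Next, (2) and the moments $\mathbb E u_i^2=1$ and $\mathbb E u_i^4=3$ give
$$
\mathbb E\big[s_\mu(w)_i^2\mid x\big]\le L_0^2\,\mathbb E\big[\|\bar u\|^2\bar u_i^2\mid x\big]
=L_0^2\,(\bar n(x)+2)\,\mathbf 1[i\text{ is active for }x]. \tag{6}
$$
In particular, $\mathbb E[s_\mu(w)_i^2]\le L_0^2(\bar n+2)$ for every $i$.

The final bound in (5) holds for all $d$, so we may substitute $d=-h_ks_\mu(w)$. Using (1), we obtain
$$
\mathbb E\,R\big(w,-h_ks_\mu(w)\big)\le\tfrac12\,CL_0^2h_k^2 \tag{7}
$$
with the constant (a). For the constant (b), use $R(w,d)\le\int_0^1L_1t\|d\|^2dt=\frac12L_1\|d\|^2$ in place of (5), and sum (6) over $i$.

Conditioning on $w_k$ and applying Lemma 1 and (7) yields
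$$
\mathbb E f_\mu(w_{k+1})\le\mathbb E f_\mu(w_k)-h_k\,\mathbb E\|\nabla f_\mu(w_k)\|^2+\tfrac12\,CL_0^2h_k^2 .
$$
All terms are finite, because $f_\mu$ is Lipschitz and $\|s_\mu(w)\|\le L_0\|u\|^2$. Sum over $k=0,\dots,N$, use $f_\mu\ge f^*$ from (3), and divide by $S_N$. ∎

The mean suffices in (a) because its two factors are averaged separately. The factor $\bar n+2$ comes from the input that generates the update, and the factor $\bar n$ from an independent input on which the update is evaluated. Part (b) is the original argument with the exact fourth moment
$$
\mathbb E\|\bar u\|^4=\mathbb E_x[\bar n(x)(\bar n(x)+2)],
$$
in which both factors belong to the same input.

The bound of [9] now follows by comparing constants.

**Corollary 1 (the bound of [9, Theorem 1]).** *Inequality (4) holds with $C=L_1(\bar n+4)^2$ in each of the following cases:*

*(a) $L_1=\sqrt{\bar n}\,L_0/\mu$, or more generally $L_1\ge\min\{1,\sqrt{\bar n}\}\,L_0/\mu$;*

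*(b) $L_1$ is any Lipschitz constant of $\nabla f_\mu$, and $\mathbb E\|\bar u\|^4\le(\bar n+4)^2$.*

*Proof.* Both $\bar n(\bar n+2)$ and $\sqrt{\bar n}\,(\bar n+2)$ are at most $(\bar n+4)^2$, so Theorem 1(a) gives (a). Theorem 1(b) gives (b). ∎

Case (a) contains the value of $L_1$ assigned in the supplementary material of [9]. That value is indeed a Lipschitz constant of $\nabla f_\mu$, by Lemma 1 and $\mathbb E\|\bar u\|\le\sqrt{\bar n}$. The moment condition in case (b) is exactly the inequality on which the original proof relies. It holds, for example, when $\bar n(x)\le\bar n$ for all $x$. Section 4 shows that it cannot be dropped.

A constant learning rate gives the following iteration complexity, proved in the supplementary material.

**Corollary 2.** *Let $\bar n,L_0,\alpha,\epsilon>0$, and put*
$$
\mu:=\frac{\alpha}{L_0\sqrt{\bar n}},\qquad D:=f(w_0)-f^*+\alpha,\qquad K:=\frac{L_0^4\,\bar n^{3/2}(\bar n+2)}{\alpha}.
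$$
*Then $|f_\mu-f|\le\alpha$. If $N+1\ge2DK/\epsilon^2$ and $h_k=\sqrt{2D/(K(N+1))}$, an independent uniform index $\tau\in\{0,\dots,N\}$ satisfies $\mathbb E\|\nabla f_\mu(w_\tau)\|^2\le\epsilon$.*

For $\bar n\ge1$ this is $\mathcal O(\bar n^{5/2}/\epsilon^2)$ iterations, compared with $\mathcal O(\bar n^3/\epsilon^2)$ in [9]. The corollary in [9] is written for the last iterate, but its proof, like ours, bounds the average over iterates. For dense perturbations, the same saving already follows from the constant $L_0/\mu$ of [2].

## 4 Scope in Bandit Structured Prediction

**Loss Functions.** Let the task loss $\Delta$ take values in $[0,1]$, let the output sets be finite, and suppose that $\|\phi(x,y)\|\le B$. The annealed criterion of [9] is the expectation of $\Delta(y)$ under probabilities proportional to $\exp(\gamma w^\top\phi(x,y))$, where $\gamma\ge0$. Its gradient is
$$
\gamma\,\mathbb E_y\big[(\Delta(y)-\mathbb E_y\Delta)\,\phi(x,y)\big].
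$$
This vector is supported on the active features and has norm at most $\gamma B$, so (2) holds with $L_0=\gamma B$. The discontinuous maximum-a-posteriori criterion lies outside both the theorem of [9] and ours.

**Inputs of Varying Size.** If $\bar n$ is the exact mean, the moment condition of Corollary 1(b) is equivalent to
$$
\operatorname{Var}[\bar n(x)]\le6\bar n+16 .
$$
Data that mix short and long inputs can easily violate this. Theorem 1(a) is unaffected by such variation. For the least Lipschitz constant, however, no function of the mean can take the place of $(\bar n+4)^2$.

**Proposition 1.** *For every $c\ge1$, there are a problem with $L_0=2$ and $\mathbb E_x[\bar n(x)]=2$, a smoothing parameter, and learning rates with the following property. If $L_1$ is the least Lipschitz constant of $\nabla f_\mu$, then (4) with $C=cL_1$ fails for all sufficiently large $N$.*

Taking $c=(2+4)^2$ refutes the least-constant reading of [9, Theorem 1]. The construction is given in the supplementary material and plays no role in the convergence proof.

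## 5 Conclusion

The convergence of sparse SZO optimization follows from the Gaussian gradient identity, a Taylor bound weighted by feature probabilities, and the fourth moment of a single Gaussian variable. This argument removes the general moment lemma of [9] and requires no imported smoothness estimate. It also justifies the central claim of that paper, that the expected number of active features controls the iteration complexity, however unevenly those features are distributed over inputs.

## Supplementary Material

### A Remaining Proofs

*Proof of Corollary 2.* By (2),
$$
|f_\mu(w)-f(w)|\le\mu L_0\,\mathbb E\|\bar u\|\le\mu L_0\sqrt{\bar n}=\alpha .
$$
Hence $f_\mu(w_0)-f^*\le D$. The constant of Theorem 1(a) satisfies $CL_0^2=K$. With the stated learning rate $h$, inequality (4) gives
$$
\mathbb E\|\nabla f_\mu(w_\tau)\|^2\le\frac{D}{(N+1)h}+\frac{Kh}{2}=\sqrt{\frac{2DK}{N+1}}\le\epsilon .\qquad∎
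$$

*Proof of Proposition 1.* We use rare dense inputs to push the first iterate away from the minimum, and then measure the gradients needed to return. Put
$$
h:=\frac1{20c},\qquad n:=\Big\lceil\frac5h\Big\rceil,\qquad\mu:=\frac{h}{5\sqrt n},\qquad\lambda:=\frac2n,\qquad h_k:=\frac h{k+1}.
$$
Then $\sum_kh_k=\infty$ and $\sum_kh_k^2\le2h^2$.

Let $x$ take each of the values $1$ and $-1$ with probability $1/n$, and the value $0$ otherwise. Let $\phi(x,y):=|x|\,e_y$ for $y\in\{1,\dots,n\}$, where $e_y$ is a standard basis vector. All features are active for $x=\pm1$ and none for $x=0$, so $\mathbb E_x[\bar n(x)]=2$. Define
$$
g(w):=\sqrt{1+\|w\|^2}-1,\qquad F(w,x):=|x|\,g(w)+x\,\|w\| .
$$
The function $g$ is $1$-Lipschitz, its Hessian lies between $0$ and $I$, and
$$
\max\{0,\|w\|-1\}\le g(w)\le\|w\|.
$$
Thus (2) holds with $L_0=2$, and $f=\lambda g$ has minimum $f^*=0$. By (3), the function $f_\mu$ is convex, $L_1\le\lambda$, and
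$$
f_\mu(0)\le\lambda\mu\sqrt n=\lambda h/5 .
$$
Jensen's inequality also gives $f_\mu\ge f$.

If (4) holds for some $N$ with $C=cL_1$, then
$$
\sum_{k=0}^Nh_k\,\mathbb E\|\nabla f_\mu(w_k)\|^2\le\frac{\lambda h}5+4c\lambda h^2=\frac{2\lambda h}5 . \tag{8}
$$
We show that the infinite sum is at least $3\lambda h/5$.

On the event $x_0=1$, the first update is $w_1=-h\big(g(\mu u_0)/\mu+\|u_0\|\big)u_0$, so $\|w_1\|\ge h\|u_0\|^2$. Therefore
$$
\mathbb E f_\mu(w_1)\ge\lambda\,\mathbb E g(w_1)\ge\frac\lambda n\,(hn-1)\ge\frac{4\lambda h}5 . \tag{9}
$$

By (6), we have $\mathbb E\|s_\mu(w)\|^2\le8(n+2)$. Convexity gives $\langle\nabla f_\mu(w),w\rangle\ge f_\mu(w)-f_\mu(0)$. Expanding the square and using Lemma 1, we obtain
$$
\mathbb E\|w_{k+1}\|^2\le\mathbb E\|w_k\|^2-2h_k\big(\mathbb E f_\mu(w_k)-f_\mu(0)\big)+8(n+2)h_k^2 .
$$
It follows that
$$
\liminf_{k\to\infty}\mathbb E f_\mu(w_k)\le f_\mu(0)\le\frac{\lambda h}5, \tag{10}
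$$
since otherwise the recursion would force $\mathbb E\|w_k\|^2$ to become negative.

Finally, convexity and Lemma 1 give
$$
h_k\,\mathbb E\|\nabla f_\mu(w_k)\|^2\ge\mathbb E f_\mu(w_k)-\mathbb E f_\mu(w_{k+1}).
$$
Summing over $k\ge1$ and applying (9) and (10) yields
$$
\sum_{k=1}^\infty h_k\,\mathbb E\|\nabla f_\mu(w_k)\|^2\ge\frac{3\lambda h}5 .
$$
The terms are nonnegative, so (8) fails for all sufficiently large $N$. ∎
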